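\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\begin{frontmatter}
\title{Identifiability of multivariate diffusions with reset from their crossing times under connected common noise.\\ Application to integrate-and-fire networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $k\ge2$ diffusing components, each of which is reset when it reaches a threshold. Only the times and labels of the crossings are observed. The noise is additive, with an unknown constant positive definite covariance matrix having nonnegative entries. The drift is an unknown $C^1$ Lipschitz function of all the components. It may also depend on time and, after a positive delay, on the past crossings. We prove that if the graph of positive noise correlations is connected, the law of the marked point process of crossings determines the covariance, the drift and the initial law, in the units fixed by reset and threshold. No parametric form or stationarity is assumed. The conclusion fails if one component shares no noise with the others. For autonomous components coupled only through the noise, the drift of a component is always identifiable if and only if it has a correlated partner. The results apply to fully recorded integrate-and-fire networks without absolute refractory period. There, connected common input makes the nonlinear membrane currents, the electrical couplings and the delayed synaptic currents identifiable from spike times alone.
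\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}

Many stochastic systems can be observed only when one of their components reaches a critical level. An extracellular electrode, for example, records the spikes of a group of neurons but not their membrane potentials. The usual description of such data is a multivariate process whose components are reset at their first passage times (FPTs). Tamborrino, Sacerdote and Jacobsen \cite{TSJ} derived a model of this kind from synaptic inputs shared by clusters of neurons. Their limit is an Ornstein--Uhlenbeck (OU) process with nonnegatively correlated noise, and they showed that the marked point process of crossings converges in the diffusion limit. They also pointed out that direct interactions can be added to the drift, and proposed the model as a test bed for methods that detect dependence between neurons.

Behind this proposal lies an inverse problem: how much of the hidden dynamics is determined by the crossings? A special case, telling shared input from direct interaction, goes back to Perkel, Gerstein and Moore \cite{PGM}.

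For one component the problem was raised by Capocelli and Ricciardi \cite{CR}, and the answer is limited. Input parameters can be identified when the form of the drift is known \cite{VL}. A general drift is not determined by one FPT law. Positive results assume that it is known on part of the domain \cite{BC}, or use exit data from all starting points \cite{NV}. For networks, there are inference methods for the couplings of neurons with linear leak and independent noise \cite{MC}, and asymptotic formulas for the effective connectivity of large asynchronous networks \cite{WM}.

The closest uniqueness theorems in several dimensions use spatially resolved data. Albeverio, Blanchard, Kusuoka and Streit \cite{ABKS} and Albeverio and Marinelli \cite{AM} recover a gradient drift inside a domain from the transition densities between all points outside it. Caro and Kian \cite{CK} recover a time-dependent convection term, up to a gauge, from the Dirichlet-to-Neumann map. In our problem no source can be chosen and no position is measured. At each crossing, $k-1$ coordinates stay hidden. We know of no earlier uniqueness theorem for a general multivariate drift from such data.

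The primary aim of this paper is to prove that the crossings nevertheless determine the law of the whole process, provided that the noise connects the components. The model is set up in Section~\ref{sec:model}. It has additive noise with constant, nondegenerate, entrywise nonnegative covariance, and a $C^1$ Lipschitz drift that may depend on time and, with a positive delay, on the past crossings. After the preliminaries of Section~\ref{sec:prel}, the theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}.

The proof rests on one observation. Between two of its own crossings, a component travels exactly from reset to threshold. Hence certain Girsanov weights are functions of the crossing times alone, and reweighting the observed law by them imitates a strong stimulus. Through the common noise, this stimulus drives the other components to threshold, and their crossing times reveal where they were. Together with unique continuation, this recovers the exit law, position included, from every point at which the process can restart. The last step is tomographic and adapts the short-time method of \cite{ABKS,AM} and the gauge argument familiar from \cite{CK}.

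The second aim is to draw the consequences for neural networks, which we do in Section~\ref{sec:appl}. Common input is usually regarded as an obstacle to identification, but here it is what makes identification possible. An isolated neuron does not always reveal its current--voltage relation, whereas two neurons with any positive noise correlation always reveal both of theirs. For autonomous dissipative networks with connected noise, one infinitely long recording is enough. We close with a discussion of what the results leave open.

\section{Multivariate diffusions with reset and delayed feedback}\label{sec:model}

Let $k\ge2$. An affine change of one coordinate does not affect the crossings, so we choose units in which each component has reset value $0$ and threshold $1$. The state space is $D=(-\infty,1)^k$. We call a crossing a \emph{spike}, and the index of the crossing component its \emph{label}.

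A \emph{field} is a function $b\in C^1([0,\infty)\times\R^k;\R^k)$ such that, for some constant $L$,
\begin{equation}\label{field}
|b(t,x)|+|\partial_tb(t,x)|\le L(1+|x|),\qquad |\nabla_xb(t,x)|\le L .
\end{equation}
A \emph{history} is a finite, possibly empty, list $w$ of spike times and labels. A \emph{drift} is a family $b=(b^w)$ of fields, Borel in $(w,t,x)$, for which there is a delay $d>0$ such that
\begin{equation}\label{delay}
b^w(t,\cdot)=b^{\tilde w}(t,\cdot)\quad\text{whenever $w$ and $\tilde w$ agree on }[0,t-d].
\end{equation}
The constant $L$ may depend on $w$. Nothing else is assumed about the dependence on the history.

A \emph{network} is a triple $(\mu,\Psi,b)$. Here $\mu$ is a probability on $D$ with exponential moments of all orders, $\Psi=(\psi_{jl})$ is a symmetric positive definite matrix with nonnegative entries, and $b$ is a drift. The associated process solves
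\begin{equation}\label{sde}
X(t)=X(0)+\int_0^tb^{w_s}(s,X(s))\,ds+W(t)-N(t).
\end{equation}
In this equation $X(0)$ has law $\mu$, $W$ is an independent Wiener process with covariance $\Psi$, $N_j$ jumps by one whenever $X_j$ reaches $1$, and $w_s$ lists the spikes in $[0,s]$. We write $\tau_m$ for the time of the $m$th spike and $\eta_m$ for its label. The law of the marked point process $(\tau_m,\eta_m)_{m\ge1}$ is the \emph{spike law}.

The network is called \emph{Markov} if $b^w$ does not depend on $w$. The matrix $\Psi$ is \emph{irreducible} if the graph joining $j\ne l$ when $\psi_{jl}>0$ is connected.

Define the faces of $D$ by
\[
F_j=\{z:\ z_j=1,\ z_l<1\text{ for }l\ne j\},\qquad F=\textstyle\bigcup_jF_j ,
\]
and put $Z_m=(\tau_m,X(\tau_m-))$. The observer sees the time and the face of $Z_m$, but not its position on the face.

\begin{lemma}\label{basic}
Equation \eqref{sde} has a pathwise unique solution. Almost surely, spikes neither accumulate nor occur simultaneously. Moreover:
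\begin{enumerate}
\item[(a)] In a Markov network, $\sup_{t\le T}|X(t)|$ has exponential moments of all orders and $\PP(\tau_1>T)>0$, for every $T$. On $\{\tau_m<\infty\}$, the position $X(\tau_m-)$ has a density on $F$. The law of $Z_1$ charges every nonempty open subset of $(0,\infty)\times F$.
\item[(b)] In any network, for each $s\ge0$ and almost every value $w$ of $w_s$, the process on $[s,s+d]$ conditioned on $w_s=w$ is a Markov network with field $b^w$, started at time $s$.
\end{enumerate}
\end{lemma}
\noindent The proof is standard and is given in \ref{app}.

\begin{remark}\label{rem:source}
The diffusion limit in \cite{TSJ} has a linear drift and, before the change of units, covariance $\psi_{jl}=\one_{\{j=l\}}\sigma_j^2+\sum_{A\ni j,l}\sigma_A^2$, where $A$ runs over the clusters. It is a network in our sense when all $\sigma_j^2>0$. Irreducibility means that any two neurons are joined by a chain of overlapping clusters with $\sigma_A^2>0$.
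\end{remark}

\section{The multivariate inverse FPT problem: preliminaries}\label{sec:prel}

In this section, and in the lemmas of the next one, we fix $T>0$ and a Markov network with field $b$. We write $\PP_{s,y}$ for its law when started from $y$ at time $s$. Spikes are then counted from time $s$, so that
\[
U=X+N
\]
is a continuous process with $U(s)=y$. The $m$th spike of component $j$ occurs when $U_j$ first reaches $m$.

The reset map is $Rz=z-e_j$ for $z\in F_j$. We shall need the sets
\[
H=RF=\{x\in D:\ x_j=0\text{ for some }j\},\qquad Q=(0,1)^k,
\]
\[
S=\{z\in F:\ z_l>0\text{ for all }l\}.
\]
Thus $S$ and $RS$ are the upper and the lower open faces of the cube $Q$.

Let $\Sigma=(0,T)\times F$. For a function $g$ on $\Sigma$ we set $g(Z_m)=0$ if $\tau_m\ge T$, and define
\[
u_g(s,y)=\E_{s,y}[g(Z_1)],\qquad Kg(s,z)=u_g(s,Rz).
\]
By the strong Markov property, $\E[g(Z_{m+1})\mid\mathcal F_{\tau_m}]=Kg(Z_m)$. The generator between spikes is $\cL=\frac12\sum_{j,l}\psi_{jl}\partial_j\partial_l+b\cdot\nabla$. We use two classical facts on parabolic equations.

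\begin{enumerate}
\item[(P1)] If $g$ is bounded and Borel, then $u_g$ is a $C^{1,2}$ solution of $(\partial_t+\cL)u=0$ in $(0,T)\times D$. The same holds if $g$ is Borel and bounded below and $u_g$ is finite on $(0,T)\times Q$. The second statement follows from the first, applied to $g\wedge n$, by Harnack's inequality and the interior Schauder estimates \cite{Lieb}.
\item[(P2)] (Unique continuation \cite{SS}.) Let $I$ be an open interval and $\Omega\subset\R^k$ a connected open set. Let $u\in L^2_{\rm loc}(I;H^2_{\rm loc}(\Omega))$ solve
\[
\pm\partial_tu+\tfrac12\textstyle\sum_{j,l}\psi_{jl}\partial_j\partial_lu+\beta\cdot\nabla u+\gamma u=0
\]
with locally bounded $\beta,\gamma$. If $u=0$ on $I\times\Omega_0$ for some nonempty open $\Omega_0\subset\Omega$, then $u=0$ on $I\times\Omega$.
\end{enumerate}

Our main tool is the following form of Girsanov's theorem.

\begin{lemma}\label{tilt}
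Fix $M,c_0>0$. Let $(s,y)\in(0,T)\times D$ and $0<\eps\le1$. Let $\sigma\in[s,s+M\eps]$ be a stopping time, and let $p(t)$ be a predictable process with $|p|\le c_0$ that vanishes after $\sigma$. Put
\[
\Lambda=\exp\Big\{\frac1\eps\int_s^\sigma p\cdot dU-\frac1{2\eps^2}\int_s^\sigma p\cdot\Psi p\,dt\Big\},\qquad
J=\frac1\eps\int_s^\sigma p\cdot b(t,X(t))\,dt .
\]
There are a probability $\widetilde\PP$ and a random variable $\xi$, distributed under $\widetilde\PP$ as $\sqrt\eps\sup_{t\le M}|W(t)|$ is under $\PP$, such that
\begin{equation}\label{stim}
\E_{s,y}[\Lambda G]=\widetilde\E[e^JG]\qquad\text{for every }G\ge0,
\end{equation}
and, for $s\le t\le s+M\eps$,
\begin{align}
|X(t)|+|J|&\le C(1+|y|+\xi),\label{bound}\\
\Big|U(t)-y-\frac1\eps\int_s^t\Psi p\,dr\Big|&\le C(\eps+\eps|y|+\xi).\label{fluid}
\end{align}
The constant $C$ depends only on $k,L,\Psi,M,c_0$.
\end{lemma}

As $\eps\to0$, the process under $\widetilde\PP$ therefore moves with velocity $\Psi p$ on the time scale $\eps$. We refer to such limits in $\widetilde\PP$-probability as \emph{fluid limits}. By \eqref{bound}, $\widetilde\E[e^{2|J|}]\le Ce^{C|y|}$ uniformly in $\eps$. So for bounded $G$, fluid limits may be taken inside \eqref{stim}. By Lemma~\ref{basic}(a) they may also be integrated against the law of $Z_m$ on $\Sigma$.

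We now describe choices of $p$ for which $\Lambda$ is observable. A \emph{program} $\pi$ consists of labels $j_0,\dots,j_n$ and vectors $p^1,\dots,p^n\in\R^k$ such that, with $p^0=p^{n+1}=0$:
\begin{enumerate}
\item[(i)] $p^{i+1}-p^i$ is a multiple of $e_{j_i}$, for $0\le i\le n$;
\item[(ii)] the coordinates $j_{i-1}$ and $j_i$ of $\Psi p^i$ are positive, for $1\le i\le n$;
\item[(iii)] every label occurs among $j_0,\dots,j_n$.
\end{enumerate}
Condition (i) says that the $j$th coordinate of $p$ is changed only at spikes of component $j$.

Let $O_\pi$ be the set of $z\in F_{j_0}$ for which there are $\delta_1,\dots,\delta_n>0$ with
\begin{equation}\label{legs}
z^0=z,\qquad z^i=Rz^{i-1}+\delta_i\Psi p^i\in F_{j_i}\quad(1\le i\le n).
\end{equation}
By (ii), $\delta_i$ and $z^i$ are affine functions of $z$, so $O_\pi$ is open in $F$. For $z\in O_\pi$ put
\[
\Theta_\pi z=z^n,\qquad
I_\pi(s,z)=\sum_{i=1}^n\int_0^{\delta_i}p^i\cdot b(s,Rz^{i-1}+r\Psi p^i)\,dr ,
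\]
and write $\Theta_\pi(s,z)=(s,\Theta_\pi z)$.

\section{Main result on identifiability from the marked point process}\label{sec:main}

The main theorem needs four more lemmas. The first provides enough programs.

\begin{lemma}\label{cover}
If $\Psi$ is irreducible, there is a countable family of programs, depending only on $\Psi$, such that the sets $O_\pi$ cover almost all of $F$ and the sets $\Theta_\pi O_\pi$ cover almost all of $S$.
\end{lemma}

The second shows that a program reads the hidden position at its first spike and leaves the process at a known position at its last spike.

\begin{lemma}\label{read}
Let $\pi$ be a program and $f\in C_c((0,T)\times O_\pi)$, extended by zero. There are bounded Borel functions $\Gamma_\eps$ of $n+1$ spike times and labels, depending on $\pi,f,\Psi$ but not on $\mu,b$, with the following property. For every $m\ge1$, every bounded function $G$ of the times and labels of the first $m$ spikes, and every bounded continuous $g$ on $\Sigma$,
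\[
\lim_{\eps\to0}\E\big[G\,\Gamma_\eps\big((\tau_i,\eta_i)_{i=m}^{m+n}\big)\,g(Z_{m+n})\big]
=\E\big[G\,\big(fe^{I_\pi}\,g\circ\Theta_\pi\big)(Z_m)\big].
\]
\end{lemma}

The third carries information from the faces of the cube to the whole boundary.

\begin{lemma}\label{cont}
Let $g$ be Borel and bounded below on $\Sigma$. If $g$ and $Kg$ vanish on $(0,T)\times S$, then $g(Z_m)=0$ almost surely for every $m$.
\end{lemma}

The fourth inverts a ray transform. For $y\in H$ and a vector $v$ with at least one positive coordinate, let $\ell(y,v)=\inf\{r>0:y+rv\notin D\}$.

\begin{lemma}\label{ray}
Let $q:\R^k\to\R$ and $\omega:\R^k\to\R^k$ be continuous and of polynomial growth.
\begin{enumerate}
\item[(a)] If $\int_0^{\ell(y,v)}q(y+rv)\,dr=0$ for all such $y,v$, then $q=0$ on $D$.
\item[(b)] If $\int_0^{\ell(y,v)}v\cdot\omega(y+rv)\,dr=0$ for all such $y,v$, then $\omega=\nabla\varphi$ on $D$ for a function $\varphi\in C(\overline D)$ vanishing on $H\cup\partial D$.
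\end{enumerate}
\end{lemma}

\begin{theorem}[Main theorem]\label{main}
Let $(\mu,\Psi,b)$ and $(\mu',\Psi',b')$ be networks with $k\ge2$ components and the same spike law, and let $\Psi$ be irreducible. Then $\Psi=\Psi'$, $\mu=\mu'$ and, for almost every realization of the spikes,
\[
b^{w_s}(t,x)=b'^{\,w_s}(t,x)\qquad\text{for all }0\le s\le t\text{ and }x\in D.
\]
In particular, the two processes defined by \eqref{sde} have the same law.
\end{theorem}

\begin{remark}
The correlations may be arbitrarily weak. The drift need not be a gradient or analytic, and it is determined on all of $D$, including the region below the reset values. Theorem~\ref{dich} below shows that irreducibility cannot be dropped.
\end{remark}

\begin{remark}
The delay in \eqref{delay} cannot be dropped either. Take zero drift and $X(0)=0$, and let $\rho(t,x)>0$ be the density of $X(t)$ on $\{\tau_1>t\}$. For a nonzero $\chi\in C_c^\infty((0,\infty)\times D)$, put $c=(\partial_2\chi,-\partial_1\chi,0,\dots,0)/\rho$. Since $\operatorname{div}(c\rho)=0$, adding the field $c$ changes neither the killed density nor its flux through $F$. Using $c$ until the first spike, and zero drift afterwards, thus leaves the spike law unchanged.
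\end{remark}

\section{Proof of the main results}\label{sec:proof}

\begin{proof}[Proof of Lemma \ref{tilt}]
Since $dU=b\,dt+dW$, the variable $\Lambda e^{-J}$ is the stochastic exponential of $\eps^{-1}\int p\cdot dW$. As $p$ is bounded, it is the density of a probability $\widetilde\PP$, and \eqref{stim} follows. Under $\widetilde\PP$,
\[
U(t)=y+\frac1\eps\int_s^t\Psi p\,dr+\int_s^tb(r,X(r))\,dr+\widetilde W(t),
\]
where $\widetilde W$ is a Wiener process with covariance $\Psi$ and $\widetilde W(s)=0$. Let $\xi$ be the supremum of $|\widetilde W|$ on $[s,s+M\eps]$. The first integral is bounded by a constant. Also $|X(t)|\le C\sup_{s\le r\le t}|U(r)|$, because $N_j(t)\le\sup_{s\le r\le t}|U_j(r)|$. Gronwall's inequality gives the bound on $X$. The bound on $J$ and \eqref{fluid} then follow from \eqref{field}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cover}]
For each label $l_0$, fix a walk $l_0,l_1,\dots,l_r$ in the graph of $\Psi$ that visits every vertex. Given $z\in F_{l_0}$, start from $Rz$ and move with velocity $\Psi p$, resetting each coordinate that reaches $1$. Choose $p$ as follows. For $a=0,\dots,r-1$ in turn, use $p=e_{l_a}$ until $l_{a+1}$ spikes, and then $p=e_{l_a}+e_{l_{a+1}}$ until $l_a$ spikes. Finally use $p=e_{l_r}$ until $l_r$ spikes, and stop. The awaited coordinate always has positive velocity, so each stage ends after finitely many spikes.

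If two coordinates never reach $1$ together, the successive labels and values of $p$ form a program $\pi$ with $z\in O_\pi$. Conditions (i) and (iii) are clear. For (ii), a coordinate that spikes has positive velocity just before the spike. It also has positive velocity just after. Indeed, either $p$ is unchanged, or that velocity is at least a diagonal entry of $\Psi$ or an entry $\psi_{l_al_{a+1}}>0$. The labels determine the values of $p$, so only countably many programs arise.

Suppose instead that a first tie occurs after the labels $j_0,\dots,j_{i-1}$, and let $j_i$ be one of the tied labels. By the transversality just checked, $z\mapsto z^i$ is the restriction of an affine bijection from the hyperplane $\{z_{j_0}=1\}$ to the hyperplane $\{z_{j_i}=1\}$. The tie forces a second coordinate of $z^i$ to equal $1$, so $z$ lies in a proper affine subspace determined by the labels. Hence ties occur only for a null set of $z$.

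For the second claim, consider the involution $z^*=(1,\dots,1)-Rz$ of $S$. It preserves each face and its Lebesgue measure. For almost every $z\in S$, the point $z^0=z^*$ belongs to $O_\pi$ for one of the programs above. All their velocities are nonnegative, so (ii) shows that $z^1,\dots,z^n\in S$. From \eqref{legs},
\[
(z^{i-1})^*=R\big((z^i)^*\big)+\delta_i\Psi p^i .
\]
The reversed sequence $(j_n,\dots,j_0;\,p^n,\dots,p^1)$ is again a program, and it maps $(z^n)^*$ to $(z^0)^*=z$. It remains to add the reversed programs to the family.
\end{proof}

\begin{proof}[Proof of Lemma \ref{read}]
Let $O_f\subset O_\pi$ be the compact projection of the support of $f$, and take $M>\max_{O_f}\sum_i\delta_i$. For spikes at times $t_0<\dots<t_n$, let $A_\eps$ be the event that their labels are $j_0,\dots,j_n$ and $t_n\le t_0+M\eps$. Put $\Delta_i=(t_i-t_{i-1})/\eps$, let $i(j)=\min\{i:j_i=j\}$, and define
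\[
\hat z_j=1-\sum_{i=1}^{i(j)}\Delta_i(\Psi p^i)_j,\qquad
\kappa=\sum_{i=0}^n(p^i-p^{i+1})_{j_i}\,\#\{1\le r\le i:j_r=j_i\}.
\]
Set
\[
\Gamma_\eps=\one_{A_\eps}\,f(t_0,\hat z)\exp\Big\{\frac\kappa\eps-\frac1{2\eps}\sum_{i=1}^n\Delta_i\,p^i\cdot\Psi p^i\Big\}.
\]

Condition on $\mathcal F_{\tau_m}$, with $Z_m=(s,z)\in(0,T)\times F_{j_0}$. In all other cases both sides of the claim receive no contribution. Work under $\PP_{s,Rz}$, with $t_0=s$ and subsequent spike times $t_1,t_2,\dots$. Apply Lemma~\ref{tilt} with $\sigma=t_n\wedge(s+M\eps)$ and $p=p^i$ on $(t_{i-1},t_i]$ up to time $\sigma$. On $A_\eps$, summation by parts and (i) give
\[
\int_s^\sigma p\cdot dU=\sum_{i=0}^n(p^i-p^{i+1})\cdot U(t_i)=\sum_{i=0}^n(p^i-p^{i+1})_{j_i}U_{j_i}(t_i)=\kappa ,
\]
because $U_{j_i}(t_i)$ is the number of spikes of $j_i$ in $(s,t_i]$. Therefore $\Gamma_\eps=\one_{A_\eps}f(s,\hat z)\Lambda$. By \eqref{stim}, the conditional expectation of $\Gamma_\eps\,g(Z_{m+n})$ is
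\begin{equation}\label{cond}
\widetilde\E\big[\one_{A_\eps}f(s,\hat z)\,e^J\,g(t_n,X(t_n-))\big].
\end{equation}

On $A_\eps$ we have $\hat z_{j_0}=1$, and $U_j(t_{i(j)})=1$ for $j\ne j_0$. So \eqref{fluid} gives
\[
|\hat z-z|\le C(\eps+\eps|z|+\xi).
\]
If $z\notin O_f$, it follows that \eqref{cond} tends to $0$.

Let $z\in O_f$. By convexity, the $i$th segment in \eqref{legs} lies in $D$ except for its endpoint. That endpoint lies in the open face $F_{j_i}$ and is reached transversally. The exit time, label and position are thus continuous under small uniform perturbations of the path, as in \cite[Lemma 3]{TSJ}. By \eqref{fluid} and induction on $i$, in the fluid limit the $i$th label is $j_i$, $\Delta_i\to\delta_i$, and the rescaled path follows the $i$th segment. Hence
\[
\one_{A_\eps}\to1,\qquad \hat z\to z,\qquad J\to I_\pi(s,z),\qquad (t_n,X(t_n-))\to\Theta_\pi(s,z).
\]
In both cases \eqref{cond} tends to $(fe^{I_\pi}g\circ\Theta_\pi)(s,z)$. It is bounded by $Ce^{C|z|}$, and dominated convergence finishes the proof.
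\end{proof}

\begin{proof}[Proof of Lemma \ref{cont}]
Start from $(s,y)\in(0,T)\times Q$. The law of $U$ is locally equivalent to that of a nondegenerate Wiener process (see \ref{app}), so the process does not hit the edges of $Q$. If it stays in $Q$ until time $T$, or leaves through $S$, then $g(Z_1)=0$. If it leaves through $RS$ before time $T$, the conditional expectation of $g(Z_1)$ is a value of $Kg$ on $(0,T)\times S$, which is zero. Thus $u_g=0$ on $(0,T)\times Q$. By (P1) and (P2), $u_g=0$ on $(0,T)\times D$.

Now start from any $(s,y)\in(0,T)\times D$. The variable $g(Z_1)$ is bounded below and has mean zero, so it is integrable. For large $n$, let $\sigma_n$ be the minimum of $T-1/n$ and the first time at which $X$ is within distance $1/n$ of $\partial D$. Then
\[
\E_{s,y}[g(Z_1)\mid\mathcal F_{\sigma_n}]=u_g(\sigma_n,X(\sigma_n))=0 .
\]
Since $g(Z_1)$ is a function of $\lim_n(\sigma_n,X(\sigma_n))$, martingale convergence gives $g(Z_1)=0$, $\PP_{s,y}$-almost surely. The lemma follows from the Markov property, applied at $\tau_{m-1}$ if $m\ge2$ and at small positive times if $m=1$.
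\end{proof}

\begin{proof}[Proof of Lemma \ref{ray}]
The set $H$ cuts $D$ into the open cells
\[
D_B=\{x:\ 0<x_j<1\text{ for }j\in B,\ \ x_j<0\text{ for }j\notin B\},\qquad B\subset\{1,\dots,k\}.
\]
Fix $B$. If $B\neq\emptyset$, let $V$ be the set of $v$ with $v_j>0$ for all $j\in B$. If $B=\emptyset$, let $V$ be the set of $v$ with both a positive and a negative coordinate. In either case $V$ is open.

A line with direction $v\in V$ that meets $D_B$ does so in a bounded segment. The initial point of this segment is in $H$, and its final point is in $H\cup\partial D$. The integral over the segment is therefore one of the given ray integrals, or a difference of two of them, and it vanishes.

We now use the projection-slice argument \cite{Nat}, with the Laplace transform to absorb the growth at infinity. The function $\hat q(a)=\int_{D_B}q(x)e^{a\cdot x}dx$ is holomorphic when $\operatorname{Re}a$ lies in the convex set
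\[
\Omega=\{a\in\R^k:\ a_j>0\text{ for }j\notin B\}.
\]
Define $\hat\omega$ in the same way. Let $\Omega_0$ be the set of nonzero $a\in\Omega$ that are orthogonal to some $v\in V$. This set is open. It is also nonempty. If $j\in B$, take $v=(1,\dots,1)$ and $a=v-ke_j$. If $B=\emptyset$, take $a=(1,\dots,1)$ and $v=a-ke_1$.

(a) For $a\in\Omega_0$, the weight $e^{a\cdot x}$ is constant on lines with a direction $v\in V\cap a^\perp$. Fubini's theorem gives $\hat q(a)=0$. Hence $\hat q\equiv0$, and $q=0$ on $D_B$. By continuity $q=0$ on $D$.

(b) In the same way, $v\cdot\hat\omega(a)=0$ for $a\in\Omega_0$ and $v\in V\cap a^\perp$. These $v$ span $a^\perp$, so $\hat\omega(a)$ is parallel to $a$. Thus $a_l\hat\omega_j-a_j\hat\omega_l$ vanishes on $\Omega_0$, and hence identically. This means that $\omega\one_{D_B}$ is curl-free on $\R^k$ in the sense of distributions. It is therefore the gradient of a locally Lipschitz function $\varphi_B$. Since $k\ge2$, the complement of $\overline{D_B}$ is connected, so we may take $\varphi_B=0$ outside $D_B$. Then $\varphi=\sum_B\varphi_B$ vanishes on $H\cup\partial D$. Its gradient equals $\omega$ almost everywhere in $D$, and everywhere in $D$ because $\omega$ is continuous.
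\end{proof}

The core of the main theorem is the following statement on a finite time window. Primes denote the objects attached to the second network.

\begin{proposition}\label{local}
Suppose that two Markov networks have the same spike law on $[0,T]$, and that $\Psi$ is irreducible. Then $\Psi=\Psi'$, and $Z_1$ has the same law on $\Sigma$ in both. Moreover, put
\begin{equation}\label{phi}
\omega=\Psi^{-1}(b'-b),\qquad \varphi(t,x)=-\int_{x_1}^1\omega_1(t,r,x_2,\dots,x_k)\,dr .
\end{equation}
Then for $0<t<T$,
\begin{equation}\label{gauge}
\nabla\varphi=\omega\ \text{ in }D,\qquad\varphi=0\ \text{ on }H\cup\partial D,\qquad(\partial_t+\cL)e^\varphi=0\ \text{ in }D .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the covariance.}
Fix $j\ne l$ and integers $m\ge1$, $r\ge0$. Let $a=(2/\psi_{jj})^{1/2}$ and $c=\psi_{jl}/\psi_{jj}$, and define $a',c'$ likewise. Take $M$ larger than $m/(a\psi_{jj})$ and $m/(a'\psi'_{jj})$. Let $\sigma$ be the time of the $m$th spike of $j$ after $\tau_1$, and set
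\[
V_\eps(r)=\E\big[e^{-(\sigma-\tau_1)/\eps^2};\ \tau_1<T/2,\ \eta_1=j,\ \sigma\le\tau_1+M\eps,\ N_l(\sigma)\ge r\big].
\]
For small $\eps$ this number is the same in both networks.

Condition on $Z_1=(s,z)$ and apply Lemma~\ref{tilt} with $p=ae_j$ up to $\sigma\wedge(s+M\eps)$. On $\{\sigma\le s+M\eps\}$ we have $\Lambda=e^{am/\eps}e^{-(\sigma-s)/\eps^2}$. In the fluid limit this event has probability one, and $U_l$ moves linearly from $z_l$ to $z_l+mc$ during $[s,\sigma]$. By \eqref{bound}, $e^{am/\eps}V_\eps(0)$ stays bounded away from $0$ and $\infty$. The same is true with $a'$ in place of $a$, so $a=a'$.

Suppose that $c>c'$, and choose $m,r$ with $mc'+1\le r\le mc$. In the first network, $z_l+mc>r$ whenever $z_l>0$, so $\liminf e^{am/\eps}V_\eps(r)>0$. In the second, $z_l\le z_l+mc'<r$ for every $z\in F_j$, so $e^{am/\eps}V_\eps(r)\to0$. This is a contradiction, and the case $c<c'$ is symmetric. Hence $\Psi=\Psi'$, and the two networks share the programs of Lemma~\ref{cover} and the functions $\Gamma_\eps$ of Lemma~\ref{read}.

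\medskip
\emph{Step 2: hidden positions, up to a weight.}
Call a pair $(g,g')$ of bounded Borel functions on $\Sigma$ \emph{matched} if
\[
\E[G\,g(Z_m)]=\E'[G\,g'(Z_m)]
\]
for all $m\ge1$ and all bounded functions $G$ of the times and labels of the first $m$ spikes. Matched pairs form a vector space, which contains $(1,1)$ by hypothesis. If $(g,g')$ is matched, then so is $(Kg,K'g')$, by the strong Markov property. The functions $Kg$ and $K'g'$ are continuous by (P1).

Lemma~\ref{read} with $g=1$ shows that
\begin{equation}\label{match}
(fe^{I_\pi},fe^{I'_\pi})\ \text{ is matched for every }f\in C_c((0,T)\times O_\pi).
\end{equation}
Put $h_\pi=e^{I_\pi-I'_\pi}$. Enumerate the programs of Lemma~\ref{cover}. Let $h(s,z)=h_\pi(s,z)$ for the first $\pi$ with $z\in O_\pi$, and let $h(s,z)=1$ if there is none. The uncovered part of $F$ is null for both networks, by Lemma~\ref{basic}(a). So \eqref{match} gives
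\begin{equation}\label{weight}
\E'[G\,\chi(Z_m)]=\E[G\,(h\chi)(Z_m)]
\end{equation}
for all $m$, all $G\ge0$ as above and all Borel $\chi\ge0$. The weight $h$ does not depend on $m$ or on the earlier spikes.

\medskip
\emph{Step 3: continuous matched functions agree on $(0,T)\times S$.}
Let $(g,g')$ be matched and continuous, and let $\pi,f$ be as in Lemma~\ref{read}. Use the definition of a matched pair with $m=n+1$ and $G=\Gamma_\eps$, and let $\eps\to0$. Then apply \eqref{match} to the function $f\cdot(g'\circ\Theta_\pi)$. This gives
\begin{align*}
\E\big[(fe^{I_\pi}g\circ\Theta_\pi)(Z_1)\big]&=\E'\big[(fe^{I'_\pi}g'\circ\Theta_\pi)(Z_1)\big]\\
&=\E\big[(fe^{I_\pi}g'\circ\Theta_\pi)(Z_1)\big].
\end{align*}
Since $f$ is arbitrary and $Z_1$ has full support, $g=g'$ on $(0,T)\times\Theta_\pi O_\pi$. By Lemma~\ref{cover} and continuity, $g=g'$ on $(0,T)\times S$.

\medskip
\emph{Step 4: the weight equals one.}
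Step 3 applied to \eqref{match} shows that $h=1$ on $(0,T)\times S$. Next let $\chi_r=\one_{\{h\le r\}}$. By \eqref{weight} the pair $(h\chi_r,\chi_r)$ is matched, so Step 3 gives $K(h\chi_r)=K'\chi_r$ on $(0,T)\times S$. Letting $r\to\infty$, we get $Kh=K'1$ there. Starting from the pair $(1,1)$, we also get $K1=K'1$ there.

Thus $h-1$ satisfies the hypotheses of Lemma~\ref{cont}, and $(h-1)(Z_m)=0$ almost surely for all $m$. By \eqref{weight}, $(\chi,\chi)$ is matched for every bounded Borel $\chi$. In particular, $Z_1$ has the same law on $\Sigma$ in both networks.

\medskip
\emph{Step 5: the exit laws.}
Let $\chi$ be bounded and Borel, and put $g=K\chi-K'\chi$. The pairs $(K\chi,K'\chi)$ and $(K'\chi,K'\chi)$ are matched. Hence so are $(g,0)$ and $(Kg,0)$. By Step 3, $g$ and $Kg$ vanish on $(0,T)\times S$. Lemma~\ref{cont} gives $g(Z_1)=0$ almost surely, and so $g\equiv0$ by continuity and full support. This means that
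\begin{equation}\label{exit}
\PP_{s,y}(Z_1\in\cdot\,)=\PP'_{s,y}(Z_1\in\cdot\,)\ \text{ on }\Sigma,\qquad\text{for all }(s,y)\in(0,T)\times H .
\end{equation}

\medskip
\emph{Step 6: $\omega$ is a gradient.}
Fix $(s,y)\in(0,T)\times H$ and a vector $v$ with a positive coordinate. Let $\ell=\ell(y,v)$, $M>\ell$, and take $\eps$ so small that $s+M\eps<T$. Apply Lemma~\ref{tilt} with $\sigma=\tau_1\wedge(s+M\eps)$ and $p=\Psi^{-1}v$ up to $\sigma$. The variable
\[
\Lambda_0=\Lambda\one_{\{\tau_1\le s+M\eps\}}
\]
is a function of $Z_1$, so by \eqref{exit} it has the same mean in both networks. The ray $y+rv$ is in $D$ for $r<\ell$ and outside $\overline D$ for $r>\ell$. Hence $(\tau_1-s)/\eps\to\ell$ in the fluid limit, and
\[
\E_{s,y}[\Lambda_0]\longrightarrow e^I,\qquad I=\int_0^\ell p\cdot b(s,y+rv)\,dr .
\]
Comparing the two networks gives $\int_0^\ell v\cdot\omega(s,y+rv)\,dr=0$. Lemma~\ref{ray}(b) now provides a potential for $\omega(s,\cdot)$. It vanishes on $\partial D$, so it is the function in \eqref{phi}. This proves the first two claims in \eqref{gauge}, and shows that $\varphi\in C^{1,2}((0,T)\times D)$.

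\medskip
\emph{Step 7: the equation for $e^\varphi$.}
Put
\[
q=\partial_t\varphi+\tfrac12\textstyle\sum_{j,l}\psi_{jl}\partial_j\omega_l+b\cdot\omega+\tfrac12\,\omega\cdot\Psi\omega .
\]
This function is continuous, satisfies $|q|\le C(1+|x|^2)$ by \eqref{field}, and equals $e^{-\varphi}(\partial_t+\cL)e^\varphi$ in $(0,T)\times D$.

Keep the notation of Step 6. On $\mathcal F_\sigma$, the density of $\PP'_{s,y}$ with respect to $\PP_{s,y}$ is
\[
\exp\Big\{\int_s^\sigma\omega\cdot dW-\frac12\int_s^\sigma\omega\cdot\Psi\omega\,dt\Big\}.
\]
On $\{\tau_1\le s+M\eps\}$, the function $\varphi$ vanishes at both ends of the path. There It\^o's formula turns the density into $\exp\{-\int_s^{\sigma}q(t,X(t))\,dt\}$. Since $\Lambda_0$ has the same mean in both networks, \eqref{stim} yields
\[
\widetilde\E\Big[\one_{\{\tau_1\le s+M\eps\}}\,e^J\,\frac1\eps\Big(e^{-\int_s^{\sigma}q(t,X(t))\,dt}-1\Big)\Big]=0 .
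\]
By \eqref{bound}, the integrand is at most $C(1+\xi^2)e^{C\xi+C\eps\xi^2}$ in absolute value, with $C$ depending on $y$. It is therefore bounded in $L^2(\widetilde\PP)$ for small $\eps$. Its fluid limit is $-e^I\int_0^\ell q(s,y+rv)\,dr$, which must vanish. By Lemma~\ref{ray}(a), $q=0$ on $(0,T)\times D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (main result)]
Let $d$ be the smaller of the two delays. On $[0,d]$ both networks are Markov. Proposition~\ref{local} gives $\Psi=\Psi'$ and shows that the laws of $Z_1$ agree on $(0,d)\times F$.

\medskip
\emph{The drift.}
For a history $w$, define $\varphi^w$ by \eqref{phi} from the fields $b^w$ and $b'^{\,w}$. Call $w$ \emph{good at $s$} if these fields satisfy \eqref{gauge} for $s<t<s+d$. For almost every value of $w_s$, the two conditional spike laws on $[s,s+d]$ agree. By Lemma~\ref{basic}(b) and Proposition~\ref{local}, there is a Borel set $\mathcal N_s$ with $\PP(w_s\in\mathcal N_s)=0$ outside which every history on $[0,s]$ is good at $s$.

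For $s'\ge s$ we have
\[
0=\PP(w_{s'}\in\mathcal N_{s'})\ge\E\big[\one_{\{w_s\in\mathcal N_{s'}\}}\,\PP(\text{no spike in }(s,s']\mid\mathcal F_s)\big].
\]
Until the next spike the process follows the field $b^{w_s}$, so the conditional probability is positive by Lemma~\ref{basic}(a). Hence, almost surely, $w_s$ is good at $s'$ for all rational $s'\ge s\ge0$.

Fix such a realization and a rational $s$, and let $w=w_s$. Then $\varphi^w$ satisfies \eqref{gauge} for all $t>s$. By \eqref{field} and \eqref{phi} it is bounded on $(s,\infty)\times\overline Q$. It vanishes on $\partial Q$, because $\partial Q\subset H\cup\partial D$. The diffusion with field $b^w$, started in $Q$ at a time $t>s$, leaves $Q$ almost surely, since its drift is bounded there. Up to the exit time, $e^{\varphi^w}$ evaluated along this diffusion is a bounded martingale with terminal value $1$. So $e^{\varphi^w}=1$ on $(s,\infty)\times Q$.

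By (P2), applied to $e^{\varphi^w}-1$, we get $\varphi^w=0$ on $(s,\infty)\times D$. Hence $b^w=b'^{\,w}$ there. The statement for all real $s\le t$ follows because $s\mapsto w_s$ is a right-continuous step function and fields are continuous.

\medskip
\emph{The initial law.}
On $[0,d]\times D$ the two networks now have the same field, that of the empty history. Let $b$ and $\cL$ denote this field and its generator in the first network. Consider the signed measure
\[
\rho(dt,dx)=(\PP-\PP')\big(X(t)\in dx,\ \tau_1>t\big)\,dt
\]
on $(0,d)\times\R^k$. For $\chi\in C_c^\infty((0,d)\times\R^k)$, It\^o's formula gives
\[
\int(\partial_t+\cL)\chi\,d\rho=\E[\chi(Z_1)]-\E'[\chi(Z_1)]=0 .
\]
So $\partial_t\rho=\frac12\sum\psi_{jl}\partial_j\partial_l\rho-\operatorname{div}(b\rho)$ in the sense of distributions, on all of $(0,d)\times\R^k$. Localizing and iterating Duhamel's formula shows that $\rho$ has a locally bounded density. Since $b$ is $C^1$, the interior $L^2$ estimates put this density in $L^2_{\rm loc}(H^2_{\rm loc})$. It vanishes outside $\overline D$, so $\rho=0$ by (P2). Letting $t\downarrow0$ gives $\mu=\mu'$.

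The second process therefore solves equation \eqref{sde} of the first network. By Lemma~\ref{basic}, the two processes have the same law.
\end{proof}

\section{Application to the identification of neural networks}\label{sec:appl}

In an integrate-and-fire network, $X_j$ is the membrane potential of neuron $j$, the drift collects the deterministic currents, and the off-diagonal entries of $\Psi$ measure shared input from the surrounding tissue. Theorem~\ref{main} says that, when this input connects the recorded neurons, the law of an extracellular recording determines the law of a simultaneous intracellular recording.

\subsection{Common input, electrical coupling and synapses}

Consider drifts of the form
\begin{equation}\label{syn}
b^w(t,x)=f(t,x)+\sum_{(t_i,j_i)\in w}\gamma_{j_i}(t-t_i,x).
\end{equation}
Here $f,\gamma_1,\dots,\gamma_k$ are fields, and $\gamma_l(u,\cdot)=0$ for $u\le d$, negative $u$ included. The field $f$ contains the intrinsic currents, the electrical couplings and any stimulus. The field $\gamma_l$ is the current caused by a spike of neuron $l$. For conductance-based synapses its $j$th coordinate is $g_{jl}(u)(E_{jl}-x_j)$, with conductance $g_{jl}$ and reversal potential $E_{jl}$.

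\begin{corollary}\label{cor}
Among networks with drifts of the form \eqref{syn}, the spike law of a network with irreducible $\Psi$ determines $\Psi$, and it determines $f,\gamma_1,\dots,\gamma_k$ on $[0,\infty)\times D$.
\end{corollary}

\begin{proof}
Theorem~\ref{main} gives $\Psi$, and with $s=0$ it gives $f$. Each event $\{\eta_1=l\}$ has positive probability. Taking $s=\tau_1$ on this event gives $\gamma_l$.
\end{proof}

In this class, no combination of common input, electrical coupling and synapses has the same spike law as a different combination. A special case is the firing OU process with direct interactions proposed in \cite{TSJ}, for which $f$ is affine. If its covariance is positive definite and irreducible, the spike law determines the full interaction matrix, the mean inputs and $\Psi$.

\subsection{Common input makes a single neuron identifiable}

Call a network \emph{uncoupled} if its drift is $b(x)=(f_1(x_1),\dots,f_k(x_k))$, with no dependence on time or history. This is the cluster model of \cite{TSJ} with the linear leak replaced by arbitrary $C^1$ Lipschitz currents. For this class the answer is complete.

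\begin{theorem}\label{dich}
Fix a positive definite $\Psi$ with nonnegative entries and a neuron $j$.
\begin{enumerate}
\item[(a)] Suppose that $\psi_{jl}>0$ for some $l\ne j$. Then, for every uncoupled network with covariance $\Psi$, the joint spike law of neurons $j$ and $l$ determines $f_j$ on $(-\infty,1)$ among all uncoupled networks.
\item[(b)] Suppose that $\psi_{jl}=0$ for all $l\ne j$. Then there is a continuum of uncoupled networks with covariance $\Psi$, the same spike law, and pairwise different $f_j$ on $(-\infty,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In an uncoupled network, the pair $(X_j,X_l)$ is itself a network. Its covariance is irreducible, so Theorem~\ref{main} applies.

(b) We use an invariance familiar from diffusion in tilted periodic potentials \cite{Rei}. Start from $X(0)=0$, fix the currents $f_l$ for $l\ne j$, and let $f_j(x)=1+\sin2\pi(x+c)$ with $0\le c<1$. Neuron $j$ is independent of the others, and its spikes form a renewal process.

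Write $T_{x\to y}$ for the passage time from $x$ to $y$ of the diffusion with drift $1+\sin2\pi x$ and variance parameter $\psi_{jj}$. The interspike interval of neuron $j$ has the law of $T_{c\to c+1}$. This is the sum of independent copies of $T_{c\to1}$ and $T_{1\to c+1}$. By periodicity the second summand has the law of $T_{0\to c}$. So the interval has the law of $T_{0\to1}$, whatever the value of $c$.
\end{proof}

For $k\le3$, every disconnected graph has an isolated vertex. For two or three neurons, irreducibility of $\Psi$ is therefore necessary and sufficient for all networks with covariance $\Psi$ to be identifiable.

\subsection{Identification from one recording}

The spike law describes repeated trials. When the dynamics is stable and does not depend on time or history, one trial contains the same information. Call a network \emph{dissipative} if its drift is a single time-independent field with $x\cdot b(x)\le C-c|x|^2$ on $D$, for some $c,C>0$. The leaky model of Remark~\ref{rem:source} is an example.

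\begin{theorem}\label{one}
In a dissipative network, let $\Phi$ be a bounded Borel function of the spikes in a bounded window. Then the averages $n^{-1}\sum_{i<n}\Phi(N(i+\cdot)-N(i))$ converge almost surely to a deterministic limit. If $\Psi$ is irreducible, these limits determine $(\Psi,b|_D)$ among all dissipative networks. In that case the spike law is singular with respect to that of any dissipative network with a different pair $(\Psi,b|_D)$.
\end{theorem}
\noindent The proof is given in \ref{app}.

\subsection{Discussion}

The convergence theorem of \cite{TSJ} shows that spike trains survive the diffusion limit. Theorem~\ref{main} shows that, under connected common input, the limiting spike trains still determine the dynamics that produced them. This holds for nonlinear currents and for any delayed dependence on the spike history, so it covers spike-driven synaptic plasticity as well.

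The results concern uniqueness, and we prove no rate of estimation. The bursts used in the proof have probability of order $e^{-c/\eps}$, so the argument is not a practical algorithm. The proof also needs arbitrarily short interspike intervals, which excludes an absolute refractory period. Every component must be recorded, unrecorded neurons enter only through white noise, and synaptic currents must be $C^1$ in time.

Two cases of the covariance remain open. One is that of negative correlations. The other, which arises only for $k\ge4$, is that of a disconnected noise graph without isolated vertices whose parts interact through the drift.

\appendix
\section{Proofs of Sections 2 and 6}\label{app}

\begin{proof}[Proof of Lemma \ref{basic}]
Consider first a Markov network. Between spikes, \eqref{sde} has Lipschitz coefficients, so the solution can be built uniquely from one spike to the next. The process $U=X+N$ is continuous, and $N_j(t)=\max\{0,\lfloor\sup_{r\le t}U_j(r)\rfloor\}$. Hence $|X(t)|\le C\sup_{r\le t}|U(r)|$, and Gronwall's inequality gives
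\begin{equation}\label{gron}
\sup_{t\le T}\big(|U(t)|+|X(t)|\big)\le C\Big(1+|X(0)|+\sup_{t\le T}|W(t)|\Big).
\end{equation}
This excludes accumulation of spikes and gives the exponential moments.

The drift of $U$ is a functional of $U$ with linear growth. By Bene\v s' criterion \cite[Corollary 3.5.16]{KS}, the law of $U$ on a bounded interval is equivalent to that of $X(0)+W$. It suffices to check the remaining claims for this process. Given $X(0)$ and the path of $W_j$, the other coordinates form a nondegenerate Gaussian vector at the time when $U_j$ first reaches a given positive integer. So they have a density, and almost surely none of them is an integer. This excludes simultaneous spikes. It also gives the density of $X(\tau_m-)$, which differs from $U(\tau_m)$ by an integer vector. The support theorem for Wiener measure gives $\PP(\tau_1>T)>0$. Applied to a segment that crosses a face transversally at a prescribed time and point, it gives the full support of $Z_1$.

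In a general network, \eqref{delay} shows that the drift on $[s,s+d]$ is the field $b^{w_s}$. So the solution is built on successive intervals of length $d$. For (b), it remains to check that the conditional law of $X(s)$ given $w_s$ has exponential moments of all orders. This is clear for $s\le d$. If it holds at $s-d$, then \eqref{gron} gives $\E[e^{a|X(s)|}\mid w_{s-d}]<\infty$ almost surely for every $a$. The same then holds given $w_s$, and induction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{one}]
Let $V(x)=e^{\delta|x|^2}$. For small $\delta>0$, dissipativity gives $\cL V\le C-V$ on $D$. Resets decrease $V$, so $\E_xV(X(t))\le e^{-t}V(x)+C$.

Let $\lambda$ be the uniform law on $B=(1/4,1/2)^k$, and let $x$ range over a sublevel set of $V$. Choose $r$ so large that this set is relatively compact in $(-r,2)^k$. If $U$ stays in this box until time $1$ and ends in $(1,\dots,1)+(A\cap B)$, then $X(1)\in A$. For zero drift this event has probability at least $c\lambda(A)$, because the killed heat kernel is positive and continuous. The drift is bounded while $U$ stays in the box. So Girsanov's theorem and the Cauchy--Schwarz inequality give $\PP_x(X(1)\in A)\ge c\lambda(A)^2$, with a new constant $c>0$. For $x,y$ in the sublevel set it follows that
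\[
\PP_x(X(1)\in A)-\PP_y(X(1)\in A)\le1-c\lambda(A^c)^2-c\lambda(A)^2\le1-c/2 .
\]

Harris' theorem, in the form stated in \cite{HMS}, says that such a Lyapunov bound, together with this overlap on every sublevel set, yields a unique invariant law $\mu_*$ and convergence to it in total variation from every point. The Lyapunov bound also gives $\int V\,d\mu_*<\infty$, so $(\mu_*,\Psi,b)$ is a network.

Under $\mu_*$, Birkhoff's theorem shows that the averages converge almost surely to $\E_{\mu_*}[\Phi(N)]$. The event of this convergence is shift invariant, so by the convergence in total variation it has probability one under every initial law. The limits thus determine the spike law of $(\mu_*,\Psi,b)$, and Theorem~\ref{main} gives $(\Psi,b|_D)$. A dissipative network with a different pair has a different limit for some $\Phi$, which proves the singularity.
\end{proof}

\begin{thebibliography}{99}

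\bibitem{TSJ} M. Tamborrino, L. Sacerdote, M. Jacobsen, Weak convergence of marked point processes generated by crossings of multivariate jump processes. Applications to neural network modeling, Physica D 288 (2014) 45--52; arXiv:1310.6933.

\bibitem{PGM} D.H. Perkel, G.L. Gerstein, G.P. Moore, Neuronal spike trains and stochastic point processes II. Simultaneous spike trains, Biophys. J. 7 (1967) 419--440.

\bibitem{CR} R.M. Capocelli, L.M. Ricciardi, On the inverse of the first passage time probability problem, J. Appl. Probab. 9 (1972) 270--287.

\bibitem{VL} R.D. Vilela, B. Lindner, Are the input parameters of white-noise-driven integrate-and-fire neurons uniquely determined by rate and CV?, J. Theor. Biol. 257 (2009) 90--99.

\bibitem{BC} G. Bal, T. Chou, On the reconstruction of diffusions from first-exit time distributions, Inverse Problems 20 (2004) 1053--1065.

\bibitem{NV} T. Newton, J.A. Vega Coso, Exit-pair rigidity, neutral restart laws, and inverse reconstruction in one dimension, arXiv:2611.27853 (2026).

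\bibitem{MC} R. Monasson, S. Cocco, Fast inference of interactions in assemblies of stochastic integrate-and-fire neurons from spike recordings, J. Comput. Neurosci. 31 (2011) 199--227.

\bibitem{WM} A.J. Wakhloo, S. Mizera, Connectivity from activity in spiking neural networks, arXiv:2611.21592 (2026).

\bibitem{ABKS} S. Albeverio, Ph. Blanchard, S. Kusuoka, L. Streit, An inverse problem for stochastic differential equations, J. Stat. Phys. 57 (1989) 347--356.

\bibitem{AM} S. Albeverio, C. Marinelli, On the reconstruction of the drift of a diffusion from transition probabilities which are partially observed in space, arXiv:math/0411008 (2004).

\bibitem{CK} P. Caro, Y. Kian, Determination of convection terms and quasi-linearities appearing in diffusion equations, arXiv:1812.08495 (2018).

\bibitem{Lieb} G.M. Lieberman, Second Order Parabolic Differential Equations, World Scientific, 1996.

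\bibitem{SS} J.-C. Saut, B. Scheurer, Unique continuation for some evolution equations, J. Differential Equations 66 (1987) 118--139.

\bibitem{Nat} F. Natterer, The Mathematics of Computerized Tomography, Teubner and Wiley, 1986.

\bibitem{Rei} P. Reimann, C. Van den Broeck, H. Linke, P. H\"anggi, J.M. Rubi, A. P\'erez-Madrid, Diffusion in tilted periodic potentials: enhancement, universality, and scaling, Phys. Rev. E 65 (2002) 031104.

\bibitem{KS} I. Karatzas, S.E. Shreve, Brownian Motion and Stochastic Calculus, 2nd ed., Springer, 1991.

\bibitem{HMS} M. Hairer, J.C. Mattingly, M. Scheutzow, Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations, Probab. Theory Related Fields 149 (2011) 223--259.

\end{thebibliography}

\end{document}
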